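# Gradient-to-Confidence-Interval Conversions and Application to Linear Bandits in Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that logarithmically many runs of gradient descent give confidence intervals for linear prediction whose mean squared width on i.i.d. inputs is of the least-squares order. No Gram matrix is formed, and no eigenvalue condition is needed. From these intervals we build an algorithm for linear stochastic bandits with $K$ actions per round in $\mathbb R^d$. It uses $\tilde O(d)$ bits of memory and $\tilde O(Kd)$ time per round. For every distribution of i.i.d. decision sets its regret is $\tilde O(\sqrt{dn})$, so regret, time and memory are simultaneously optimal up to logarithms. If the distribution changes $S-1$ times, at unknown moments, the regret is $\tilde O(\sqrt{Sdn})$. We prove that for $n\ge S^2d^2$ the factor $\sqrt S$ is unavoidable for every algorithm with less than nearly quadratic memory, although the unknown parameter never changes.

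## 1 Introduction

Confidence sets for linear prediction are usually ellipsoids, and an ellipsoid in $\mathbb R^d$ takes about $d^2$ numbers to store. The online-to-confidence-set conversion of Abbasi-Yadkori et al. (2012) lets any online predictor supply the center and the radius, but the shape is still the Gram matrix of the inputs. Cheap predictors also fare badly in it. Gradient methods have prediction regret of order $\sqrt n$, which becomes bandit regret of order $\sqrt d\,n^{3/4}$. Those authors suggested that the lack of Hessian information is to blame.

In this paper we ask when a bandit algorithm needs that information. Our answer is that it is needed to carry knowledge from one distribution of decision sets to the next.

To state this precisely, suppose that the decision sets have at most $K$ elements and that the $n$ rounds split into $S$ stretches, within each of which the sets are i.i.d. With unrestricted memory the minimax regret is $\tilde\Theta(\sqrt{dn})$ for every $S$ (Auer, 2002; Chu et al., 2011).¹ We prove that, for $n\ge S^2d^2$ and every memory budget between $d\cdot\mathrm{polylog}$ and $d^2/\mathrm{polylog}$ bits, it is
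$$\tilde\Theta\big(\sqrt{Sdn}\big).$$

The upper bound rests on a new conversion. Next to the run on the real data, we run the same algorithm on a few artificial problems whose parameters we know. The errors of these runs bound the error of the real one. Randomized priors and ensembles use the same idea (Lu and Van Roy, 2017; Osband et al., 2018; Ciosek et al., 2020). What we need is that it remains valid for a single pass of gradient descent, however far that pass is from convergence.

The resulting intervals are narrow only on average over the training distribution, whereas a bandit algorithm needs them to be narrow on all plausible actions. We repeatedly retrain on the actions that are still uncertain, in the manner of boosting for confident learners (Kane et al., 2017). This replaces the matrix-based exploration designs of Ruan et al. (2021).

Earlier algorithms of linear cost give up part of the minimax guarantee. The gradient-based methods of Korda et al. (2015) and Ding et al. (2021) need well-conditioned inputs. Sketching pays for the discarded spectrum of the Gram matrix (Kuzborskij et al., 2019). Reductions to regression pay a factor $\sqrt K$: with gradient descent as the oracle, they lead to $\sqrt K\,n^{3/4}$ in general (Foster and Rakhlin, 2020) and to $\sqrt{Kdn}$ for i.i.d. sets (Simchi-Levi and Xu, 2022). We know of no earlier algorithm with nearly linear memory that attains $\tilde O(\sqrt{dn})$ for every distribution.

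Memory lower bounds are known for solving linear systems (Dagan et al., 2019), for high-precision regression (Sharan et al., 2019; OpenAI, 2026), and for convex optimization (Marsden et al., 2022; Menart et al., 2026). Closest to ours is that of Blanchard (2024), who uses layers of hidden random subspaces and nested time periods for the feasibility problem. For randomized algorithms that result reaches memory $d^{5/4}$. We also use hidden subspaces in layers. An information inequality that loses almost nothing per layer lets us reach nearly $d^2$ bits, with randomized learners and oblivious decision sets.

¹ Throughout, a tilde hides polylogarithmic factors in $n$, $d$ and $K$.

## 2 Gradient-to-Confidence-Interval Conversion

Let $x_1,\dots,x_m\in\mathbb R^d$ be fixed inputs, forming the rows of a matrix $X$. The responses are $Y_i=\langle\theta_*,x_i\rangle+\eta_i$, where $\|\theta_*\|_2\le E$ and the noise is conditionally $R$-sub-Gaussian:
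$$\mathbf E[e^{\lambda\eta_i}\mid\eta_{1:i-1}]\le e^{\lambda^2R^2/2}\qquad\text{for all }\lambda\in\mathbb R .$$

Call an algorithm *linear* if its output on responses $y\in\mathbb R^m$ is $\Phi y$, for a matrix $\Phi$ that depends only on the inputs. Gradient descent started at zero is linear, with any preset step sizes, momentum or averaging. The matrix $\Phi$ is never computed.

A *shadow run* draws independent $g\sim N(0,E^2I_d)$ and $\xi\sim N(0,R^2I_m)$. It feeds the responses $Xg+\xi$ to the algorithm and records the error $e=\Phi(Xg+\xi)-g$. A *certificate* consists of $\hat\theta=\Phi Y$ and the errors $e_1,\dots,e_q$ of $q$ independent shadow runs. Its *width* at $x$ is
$$w(x)=\Big(3\sum_{j=1}^q\langle x,e_j\rangle^2\Big)^{1/2}.$$

**Theorem 1 (Conversion).** *Let $\delta\in(0,1)$ and $q=4\lceil\ln(3/\delta)\rceil$. For every linear algorithm and every fixed $x\in\mathbb R^d$, with probability at least $1-\delta$,*
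$$|\langle x,\hat\theta-\theta_*\rangle|\le w(x).$$

The theorem assumes no relation between $x$ and the inputs. A certificate therefore stays valid when the input distribution changes, although it may become wide.

We apply the conversion to *averaged gradient descent*:
$$\theta_0=0,\qquad \theta_i=\theta_{i-1}+(y_i-\langle\theta_{i-1},x_i\rangle)x_i,\qquad \hat\theta=\frac1m\sum_{i=1}^m\theta_i .$$
In a shadow run the differences $z_i=\theta_i-g$ satisfy
$$z_0=-g,\qquad z_i=(I-x_ix_i^\top)z_{i-1}+\xi_ix_i,\qquad e=\frac1m\sum_{i=1}^m z_i. \tag{1}$$
Thus each run stores two vectors.

**Theorem 2 (Width for Gradient Descent).** *Let $x_1,\dots,x_m,x$ be i.i.d. from any distribution on the unit ball. The certificate of averaged gradient descent satisfies*
$$\mathbf E[w(x)^2]\le \frac{6q\max\{E,R\}^2\,d}{m}.$$

The $d/m$ rate for averaged gradient descent is due to Bach and Moulines (2013). We give a short proof for our case, in the style of Jain et al. (2017).

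## 3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $a=E\|(I-\Phi X)^\top x\|_2$, $b=R\|\Phi^\top x\|_2$ and $\Lambda=q/4\ge1$. We have
$$\hat\theta-\theta_*=-(I-\Phi X)\theta_*+\Phi\eta .$$
The variable $\langle x,\Phi\eta\rangle$ is $b$-sub-Gaussian. Hence, with probability at least $1-2e^{-\Lambda}$,
$$\langle x,\hat\theta-\theta_*\rangle^2\le(a+b\sqrt{2\Lambda})^2\le(1+2\Lambda)(a^2+b^2)\le3\Lambda(a^2+b^2).$$

The same decomposition shows that the $\langle x,e_j\rangle$ are independent $N(0,a^2+b^2)$ variables. Chernoff's bound gives $\Pr[\chi^2_q<q/4]\le(e^{3/4}/4)^{q/2}\le e^{-\Lambda}$. So $w(x)^2\ge3\Lambda(a^2+b^2)$ except with probability $e^{-\Lambda}$. Finally, $3e^{-\Lambda}\le\delta$. ∎

*Proof of Theorem 2.* Let $H=\max\{E,R\}$, $\Sigma=\mathbf E[xx^\top]$ and $V_i=\mathbf E[z_iz_i^\top]$. We claim that $V_i\preceq H^2I$. This holds for $i=0$, and by (1) and induction,
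$$V_i\preceq H^2\,\mathbf E\big[(I-xx^\top)^2+xx^\top\big]=H^2\big(I-\mathbf E[(1-\|x\|_2^2)xx^\top]\big)\preceq H^2I .$$

For $j\ge i$ we have $\mathbf E[z_j\mid z_i]=(I-\Sigma)^{j-i}z_i$. Since $0\preceq\Sigma\preceq I$,
$$\mathbf E[z_i^\top\Sigma z_j]=\operatorname{tr}\big(\Sigma(I-\Sigma)^{j-i}V_i\big)\le H^2\operatorname{tr}\big(\Sigma(I-\Sigma)^{j-i}\big).$$
Moreover, $\sum_{k=0}^{m-1}\Sigma(I-\Sigma)^k=I-(I-\Sigma)^m\preceq I$. Summing over all pairs $i,j$ gives $m^2\,\mathbf E[e^\top\Sigma e]\le2mH^2d$. The theorem follows from $\mathbf E[w(x)^2]=3q\,\mathbf E[e^\top\Sigma e]$. ∎

## 4 Application to Linear Bandits in Linear Memory

### 4.1 The Model

Let $n,K\ge2$. In round $t\le n$, a decision set $D_t$ is drawn from a distribution $\mathcal P_t$, independently of everything before. It has at most $K$ elements, all in the unit ball. The learner chooses $X_t\in D_t$ and observes $Y_t=\langle X_t,\theta_*\rangle+\eta_t$. Here $\|\theta_*\|_2\le1$, and $\eta_t$ is 1-sub-Gaussian given everything that precedes it. The regret is
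$$R_n=\sum_{t=1}^n\max_{x\in D_t}\langle x-X_t,\theta_*\rangle .$$

The sequence $\mathcal P_1,\dots,\mathcal P_n$ is fixed in advance. It consists of at most $S$ *stretches*, that is, intervals on which it is constant. The learner knows nothing about it, not even $S$. The case $S=1$ is the i.i.d. model, and $S=n$ includes every fixed sequence of decision sets.

An *$M$-bit learner* carries a state in $\{0,1\}^M$ from each round to the next. Within a round its computation is unrestricted. It may use the round number, fresh random bits and a read-only random seed for free.

### 4.2 Elimination with a List of Certificates

Set
$$L=\lceil\log_2n\rceil,\qquad q=4\lceil\ln(3n^3K)\rceil,\qquad J=1+\lceil64L\ln(1+K)\ln(n^3K)\rceil .$$
For $l=1,\dots,L$ let $\varepsilon_l=2^{-l}$ and $m_l=48qd/\varepsilon_l^2$.

The algorithm keeps a list of certificates. For an action $x$ define:

- $\mathrm{lo}(x)$, the largest of $-1$ and the values $\langle x,\hat\theta\rangle-w(x)$ over the list;
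- $\mathrm{hi}(x)$, the smallest of $1$ and the values $\langle x,\hat\theta\rangle+w(x)$ over the list;
- $W(x)$, the smallest of $1$ and the values $w(x)$ over the list.

An action $x\in D$ is *active* if $\mathrm{hi}(x)\ge\max_{x'\in D}\mathrm{lo}(x')$. Let
$$U_l(D)=\{x\in D:\ x\text{ is active and }W(x)>\varepsilon_l\}.$$
The *level* of $D$ is the least $l$ for which $U_l(D)$ is nonempty, if there is one. A *trainee* of level $l$ is a run of averaged gradient descent of length $m_l$, together with $q$ shadow runs with $E=R=1$.

> Start with an empty list. Repeat the following *phase*.
>
> 1. Start a fresh trainee for each level.
> 2. Until some trainee is complete, handle each round as follows. If $D_t$ has level $l$, play $X_t$ uniformly from $U_l(D_t)$ and give $(X_t,Y_t)$ to trainee $l$. If it has no level, play any active action, or any action if none is active.
> 3. Append the completed certificate to the list and discard the other trainees.
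> 4. If the list has $J$ entries, empty it.

**Figure 1:** The GradElim algorithm.

Within a phase the actions do not depend on the rewards of that phase. This keeps the intervals valid. It also gives each trainee i.i.d. inputs as long as the distribution does not change. We will see that one distribution is unlikely to fill the list, so Step 4 also serves to detect changes.

### 4.3 Regret Analysis of GradElim

The proofs of the next two theorems are in Appendix A.

**Theorem 3 (Regret of GradElim).** *With probability at least $1-2/n$,*
$$R_n\le4+157\sqrt{qJ\,Sdn}=O\big(\sqrt{Sdn}\,\ln^2(nK)\big).$$

**Theorem 4 (Problem-Dependent Regret).** *Suppose that in every decision set, every suboptimal action is worse than the best one by at least $\Delta>0$. On the same event,*
$$R_n\le4+6144\,qJ\,Sd/\Delta .$$

The algorithm stores $O((J+L)qd)=O(d\ln^4(nK))$ numbers. Appendix A shows that $O(\ln(ndK))$ bits per number suffice. A round takes $O(Kd\ln^4(nK))$ arithmetic operations, which is the cost of reading $D_t$ up to logarithms.

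For $S=1$ and $K\ge d$, regret of order $\sqrt{dn}$ is unavoidable even when $\theta_*$ has one nonzero coordinate (Abbasi-Yadkori et al., 2012). For i.i.d. decision sets of polynomial size, GradElim is therefore minimax optimal up to logarithms at every sparsity level.

### 4.4 The Price of a Change

The bound $\sqrt{Sdn}$ is what one pays for learning $\theta_*$ from scratch in each of $S$ equal stretches. The next theorem shows that no learner with less than nearly quadratic memory does substantially better.

**Theorem 5 (Memory Lower Bound).** *There is an absolute constant $c>0$ with the following property. Suppose that*
$$n\ge S^2d^2\qquad\text{and}\qquad\max\{M,d\}\le\frac{c\,d^2}{\ln^4(2S)\,\ln(2d)}. \tag{2}$$
*For every $M$-bit learner there are instances with at most $S$ stretches and $N(0,1)$ noise such that:*

*(a) each decision set has two elements, and $\mathbf E[R_n]\ge c\sqrt{Sdn/\ln(2S)}$;*

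*(b) with infinite decision sets allowed, the set is a fixed ball within each stretch, and $\mathbf E[R_n]\ge c\,d\sqrt{Sn}/\ln(2S)$.*

The proof is in Appendices B and C. Part (a) and Theorem 3 give the minimax rate stated in the introduction. The proof of (a) also shows that $\Omega(d)$ bits are necessary for sublinear regret, even when $S=1$.

Taking $S=\lfloor\sqrt n/d\rfloor$ in part (b), for $n\ge d^2$, gives the lower bound $\tilde\Omega(\sqrt d\,n^{3/4})$. This is the rate that the conversion of Abbasi-Yadkori et al. (2012) obtains from gradient descent. The reduction of Foster et al. (2020) obtains the same rate while retaining only the predictor between rounds.

## 5 Conclusion

For i.i.d. finite decision sets, gradient descent alone gives minimax and logarithmic problem-dependent regret, at nearly linear cost in time and memory. A learner with less than nearly quadratic memory can, however, be made to start over whenever the distribution of the decision sets changes.

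Two questions remain open here. Our upper bound does not cover decision sets that react to past rewards. Also, the widths in Theorem 2 scale with $\max\{E,R\}$, so they do not benefit from very small noise as least squares does.

## References

Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3:397–422, 2002.

F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NIPS*, 2013.

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

K. Ciosek, V. Fortuin, R. Tomioka, K. Hofmann, and R. Turner. Conservative uncertainty estimation by fitting prior networks. *ICLR*, 2020.

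Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

Q. Ding, C.-J. Hsieh, and J. Sharpnack. An efficient algorithm for generalized linear bandit: online stochastic gradient descent and Thompson sampling. *AISTATS*, 2021.

D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, V. Pillutla, and A. Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). *FSTTCS*, 2017.

D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

N. Korda, L. A. Prashanth, and R. Munos. Fast gradient descent for drifting least squares regression, with application to bandits. *AAAI*, 2015.

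I. Kuzborskij, L. Cella, and N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. *AISTATS*, 2019.

X. Lu and B. Van Roy. Ensemble sampling. *NIPS*, 2017.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

I. Osband, J. Aslanides, and A. Cassirer. Randomized prior functions for deep reinforcement learning. *NeurIPS*, 2018.

Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021.

V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

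D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

## A Proofs of Theorems 3 and 4

**Lemma 6 (Validity).** *With probability at least $1-1/n$, we have $\mathrm{lo}(x)\le\langle x,\theta_*\rangle\le\mathrm{hi}(x)$ in every round $t$ and for every $x\in D_t$.*

*Proof.* Fix a phase. Condition on the history before it, on all decision sets, and on the coins used to choose actions. This determines the actions of the phase, the trainee that completes, and the rounds that feed that trainee.

Future decision sets and coins are independent of the noise so far, so the noise remains conditionally sub-Gaussian. The shadow variables remain independent Gaussians. Theorem 1 therefore applies, with $\delta=1/(n^3K)$, to each of the at most $nK$ offered actions. A union bound over these actions and at most $n$ phases finishes the proof. ∎

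**Lemma 7 (Few Phases).** *Start the algorithm with an empty list on i.i.d. decision sets. The probability that it completes $J$ phases within $n$ rounds is at most $n^{-2}$.*

*Proof.* Let the stream continue forever. For a given list and a fresh decision set $D$, define
$$\Psi=\sum_{l=1}^L\frac1{m_l}\,\mathbf E_D\ln\big(1+|U_l(D)|\big).$$
Appending a certificate can only shrink each $U_l(D)$, so no term of $\Psi$ increases.

Let $p_l$ be the probability that $D$ has level $l$, and let $\kappa=\max_lp_l/m_l$. The set $U_l(D)$ is nonempty exactly when the level is at most $l$. Since $m_{l+1}=4m_l$,
$$(\ln2)\sum_l\frac{p_l}{m_l}\le\Psi\le\frac43L\ln(1+K)\,\kappa. \tag{3}$$
If $\kappa=0$, the phase never ends and $\Psi$ stays zero. Assume $\kappa>0$.

*Which trainee completes.* Let $\tau=\lceil2/\kappa\rceil\le3/\kappa$. The number of sets of level $l$ among the next $\tau$ is binomial.

For a level attaining $\kappa$, its mean is at least $2m_l$. By Chebyshev's inequality it falls short of $m_l$ with probability at most $2/m_l$. For a level with $p_l/m_l<\kappa/6$, its mean is at most $m_l/2$, so it reaches $m_l$ with probability at most $2/m_l$. As $\sum_l2/m_l<1/2$, the level that ends the phase satisfies $p_l/m_l\ge\kappa/6$ with probability at least $1/2$.

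*Progress.* Condition on the sequence of levels in the phase, and let $l$ be the level that ends it. The inputs of that trainee are i.i.d. Each is a uniform element of $U_l(D)$, with $D$ conditioned to have level $l$.

Let $w$ be the new width. For $D$ of level $l$, let $\phi(D)$ be the fraction of $U_l(D)$ on which $w>\varepsilon_l/2$. By Theorem 2 and Markov's inequality, the mean of $\phi$ over the certificate and over such $D$ is at most $24qd/(m_l\varepsilon_l^2)=1/2$.

If $U_l(D)$ had $k\ge1$ elements, it now has at most $\phi k$, and
$$\ln\frac{1+k}{1+\phi k}\ge\frac{(1-\phi)k}{1+k}\ge\frac{1-\phi}2 .$$
So the conditional expected decrease of $\Psi$ is at least $p_l/(4m_l)$.

*Conclusion.* Removing the conditioning and using (3), the expected decrease in a phase is at least
$$\frac\kappa{48}\ge\frac{\Psi}{64L\ln(1+K)} .$$
Initially $\Psi\le K\ln2$. After $J-1$ phases, therefore, $\mathbf E[\Psi]\le n^{-3}\ln2$. By Markov's inequality and (3), the next phase ends within $n$ rounds with probability at most $n\,\mathbf E[\sum_lp_l/m_l]\le n^{-2}$. ∎

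*Proof of Theorems 3 and 4.* An *epoch* starts with an empty list and ends when the list is next emptied. Apply Lemma 7 to the first epoch that starts in each stretch. With probability at least $1-1/n$, at most one epoch starts in each stretch, so there are at most $SJ$ phases. A phase has at most $m_l$ rounds of level $l$. The total number of such rounds is then at most $C/\varepsilon_l^2$, where $C=48qJSd$.

Assume also the event of Lemma 6, on which an optimal action $x_t^*$ is always active. In a round of level $l$, every active action has $W\le2\varepsilon_l$, and hence $\mathrm{hi}-\mathrm{lo}\le4\varepsilon_l$. Since $\mathrm{lo}(x_t^*)\le\mathrm{hi}(X_t)$,
$$\langle x_t^*-X_t,\theta_*\rangle\le\mathrm{hi}(x_t^*)-\mathrm{lo}(X_t)\le8\varepsilon_l .$$
In the same way, a round without a level costs at most $4\varepsilon_L\le4/n$.

For any $\varepsilon>0$, the levels with $\varepsilon_l\ge\varepsilon$ cost at most $\sum_{l:\varepsilon_l\ge\varepsilon}8C/\varepsilon_l\le16C/\varepsilon$ in total. Hence
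$$R_n\le4+8\varepsilon n+16C/\varepsilon .$$
Choosing $\varepsilon=\sqrt{2C/n}$ proves Theorem 3. Under the gap condition, levels with $\varepsilon_l<\Delta/8$ cost nothing, so $R_n\le4+128C/\Delta$. This proves Theorem 4. ∎

**Finite precision.** Suppose that each stored vector is rounded, with error of norm at most $\zeta$, whenever it is written. The maps $I-xx^\top$ are contractions. So every vector of a certificate is within $\zeta'=3m_L\zeta$ of its exact value on the same inputs.

Add $2\sqrt{3q}\,\zeta'$ to each computed width. The resulting interval contains the exact one. For a suitable $\zeta=(ndK)^{-O(1)}$, its width exceeds the exact width by at most $\varepsilon_L/2$. Lemma 7 used the threshold $\varepsilon_l/2$, so both lemmas hold unchanged.

An update increases the norm of an iterate by at most $|Y_t|$ or $|\xi_i|$, plus $\zeta$. Outside a further event of probability $1/n$, all stored numbers therefore have magnitude $(ndK)^{O(1)}$. Thus $O(\ln(ndK))$ bits per number suffice.

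## B An Information Inequality

Information is measured in nats. We use the Donsker–Varadhan inequality $\mathbf E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbf E_Qe^f$.

The next lemma concerns a vector placed by a random isometry in a space of twice the dimension. If a message is too short to describe the isometry, then the information per coordinate about the vector can barely increase.

**Lemma 8 (Hidden Isometry).** *Let $G$ be a Haar-distributed $2r\times r$ matrix with orthonormal columns. Let $\omega$ be an independent uniform unit vector in $\mathbb R^r$. Let $Z$ be any random variable with at most $2^M$ values. For every integer $1\le k\le r/2-1$,*
$$I(Z;G\omega)\le\Big(2+\frac{4k}r\Big)I(Z;\omega\mid G)+\frac Mk+\frac{k\ln r}2 .$$

*Proof.* Write $\iota=I(Z;\omega\mid G)$, and let $\sigma_j$ be the uniform law on the unit sphere of $\mathbb R^j$. Given $(G,Z)$, draw $k$ independent copies of $\omega$ from its conditional law. Let them be the columns of $\Omega$. Put $U=G\Omega$ and $A=U^\top U=\Omega^\top\Omega$. By convexity of relative entropy,
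$$\mathrm{KL}(P_{G,\Omega}\,\|\,P_G\otimes\sigma_r^k)\le\mathbf E\,\mathrm{KL}(P_{\Omega\mid G,Z}\,\|\,\sigma_r^k)=k\iota. \tag{4}$$

Each column of $U$ has the same joint law with $Z$ as $G\omega$, whose marginal is $\sigma_{2r}$. Relative entropy with respect to a product measure is superadditive, so
$$k\,I(Z;G\omega)\le\mathbf E\,\mathrm{KL}(P_{U\mid Z}\,\|\,\sigma_{2r}^k)=I(Z;U)+\mathrm{KL}(P_U\,\|\,\sigma_{2r}^k). \tag{5}$$
The first term on the right is at most $M$. It remains to bound the second.

For $j\ge k$, the Gram matrix of $k$ independent draws from $\sigma_j$ has the following density in its entries above the diagonal (Muirhead, 1982, Section 5.1):
$$c_j(\det A)^{(j-k-1)/2},\qquad c_j=\prod_{i=1}^{k-1}\frac{\Gamma(j/2)}{\pi^{i/2}\,\Gamma((j-i)/2)} .$$
Since $\det A\le1$, we have $c_r\le c_{2r}$. The inequality $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$ gives $c_r\le(r/(2\pi))^{k(k-1)/4}$.

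Let $Q$ be the law of $G\Omega$ under $P_G\otimes\sigma_r^k$. Both $Q$ and $\sigma_{2r}^k$ are orthogonally invariant, so they have the same conditional law given the Gram matrix. Hence
$$\frac{dQ}{d\sigma_{2r}^k}=\frac{c_r}{c_{2r}}(\det A)^{-r/2}\le(\det A)^{-r/2}.$$
By (4) and data processing, $\mathrm{KL}(P_U\|Q)\le k\iota$. Therefore
$$\mathrm{KL}(P_U\,\|\,\sigma_{2r}^k)\le k\iota+\frac r2\,\mathbf E[-\ln\det A]. \tag{6}$$

The entries of $A$ lie in $[-1,1]$. Under $\sigma_r^k$, the mean of $(\det A)^{-(r-k-1)/2}$ is thus at most $c_r2^{k(k-1)/2}\le r^{k^2/4}$. The Donsker–Varadhan inequality and (4) give
$$\frac{r-k-1}2\,\mathbf E[-\ln\det A]\le k\iota+\frac{k^2}4\ln r. \tag{7}$$
Finally, $r/(r-k-1)\le\min\{2,\,1+4k/r\}$. Combine (5), (6) and (7), and divide by $k$. ∎

## C Proof of Theorem 5

We construct a random instance and bound the average regret. Some fixed instance then has at least that regret. We condition throughout on the learner's random seed.

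Put $h=\lfloor\log_2S\rfloor$, $r=\lfloor d/(h+2)\rfloor$ and $T=\lfloor n/2^h\rfloor$. By taking $c$ small in (2), we may assume that both
$$\frac{(h+1)\ln r}{r}\qquad\text{and}\qquad\frac{M(h+1)^2\ln r}{r^2} \tag{8}$$
are below any prescribed absolute constant, and that $r$ is large.

### The instance

Consider a complete binary tree of depth $h$ with root $\varnothing$. The children of $\nu$ are $\nu1$ and $\nu2$. Draw independently:

- a Haar-distributed orthonormal frame $[Q_\varnothing,B_1,\dots,B_h]$ in $\mathbb R^d$, where $Q_\varnothing$ has $2r$ columns and each $B_p$ has $r$;
- a uniform unit vector $u_\varnothing\in\mathbb R^{2r}$;
- a Haar orthogonal $2r\times2r$ matrix $O_\nu$ for every non-root node $\nu$.

Let $\theta_*=\lambda Q_\varnothing u_\varnothing$, with $\lambda\le1$ chosen later. Note that $B_p^\top\theta_*=0$. For $\nu$ at depth $p<h$, split $Q_\nu=[Q_\nu^1,Q_\nu^2]$ into halves and set
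$$Q_{\nu j}=[Q_\nu^j,B_{p+1}]\,O_{\nu j},\qquad j=1,2 .$$

Write $Q_\nu^\top\theta_*=\lambda\rho_\nu u_\nu$, where $\rho_\nu>0$ and $u_\nu$ is a unit vector. Write also $u_\nu=(b_{\nu1}\omega_{\nu1},b_{\nu2}\omega_{\nu2})$, where $b_{\nu j}>0$ and the $\omega_{\nu j}$ are unit vectors in $\mathbb R^r$. Then
$$\rho_{\nu j}=\rho_\nu b_{\nu j},\qquad u_{\nu j}=G_{\nu j}\,\omega_{\nu j},$$
where $G_{\nu j}$ consists of the first $r$ columns of $O_{\nu j}^\top$.

The leaves, from left to right, are the stretches. Each lasts $T$ rounds, and any remaining rounds extend the last one. The decision sets of leaf $\nu$ lie in the range of $Q_\nu$ and are generated from $Q_\nu$ and fresh randomness. The action $Q_\nu a$ has mean reward $\lambda\rho_\nu\langle a,u_\nu\rangle$.

For $\nu$ at depth $p$, let $\mathcal G_\nu$ consist of $\rho_\nu$, the frame $[Q_\nu,B_{p+1},\dots,B_h]$, and the matrices $O_\mu$ for $\mu$ strictly below $\nu$.

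We claim that these objects and $u_\nu$ are mutually independent, that the frame is Haar, and that $u_\nu$ is uniform. This holds at the root. Suppose it holds at $\nu$, and let $\mu=\nu j$. The pair $b=(b_{\nu1},b_{\nu2})$ and the vectors $\omega_{\nu1},\omega_{\nu2}$ are independent, and the vectors are uniform. The frame of $\mu$ is a subframe of the frame of $\nu$, multiplied on the right by $\mathrm{diag}(O_\mu,I)$. It is therefore Haar given $\rho_\nu$, $u_\nu$ and the matrices below $\nu$. Consequently,
$$\mathcal G_\mu,\ G_\mu\ \text{and}\ \omega_\mu\ \text{are mutually independent}, \tag{9}$$
and the claim holds at $\mu$.

Each $b_{\nu j}^2$ has the $\mathrm{Beta}(r/2,r/2)$ law. By independence and (8), every leaf satisfies
$$\mathbf E[\rho_\nu^2]=2^{-h},\qquad\mathbf E[\rho_\nu^4]=4^{-h}\Big(1+\frac1{r+1}\Big)^h\le1.06\cdot4^{-h}. \tag{10}$$

### What the learner brings to a stretch

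Let $Z_\nu$ be the learner's state just before the first round under node $\nu$. Let $I_\nu=I(Z_\nu;u_\nu\mid\mathcal G_\nu)$.

**Lemma 9 (No Transfer).** *Fix $\gamma\in(0,1)$. If $c$ is small enough, the average of $I_\nu$ over the leaves is at most $\gamma r$.*

*Proof.* For a child $\mu$ of $\nu$, put $\iota_\mu=I(Z_\mu;\omega_\mu\mid\mathcal G_\nu,b)$. We have $Z_{\nu1}=Z_\nu$. The state $Z_{\nu2}$ is generated from $(Z_\nu,\omega_{\nu1},\mathcal G_\nu,b)$ and fresh randomness. By independence, data processing and the chain rule,
$$\iota_{\nu1}+\iota_{\nu2}\le I(Z_\nu;\omega_{\nu1}\mid\mathcal G_\nu,b)+I(Z_\nu;\omega_{\nu2}\mid\omega_{\nu1},\mathcal G_\nu,b)\le I_\nu .$$

The pair $(\mathcal G_\mu,G_\mu)$ is a function of $(\mathcal G_\nu,b)$, which is independent of $\omega_\mu$. Hence $I(Z_\mu;\omega_\mu\mid\mathcal G_\mu,G_\mu)\le\iota_\mu$. By (9), Lemma 8 applies conditionally on $\mathcal G_\mu$.

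Let $\bar I_p$ be the average of $I_\nu$ at depth $p$. We obtain $\bar I_0=0$ and
$$\bar I_{p+1}\le\Big(1+\frac{2k}r\Big)\bar I_p+\frac Mk+\frac{k\ln r}2 .$$
Take $k=\lfloor\gamma r/(3(h+1)\ln r)\rfloor$. By (8) this is admissible in Lemma 8, and $2kh\le r$. So
$$\bar I_h\le3h\Big(\frac Mk+\frac{k\ln r}2\Big)\le\frac{18M(h+1)^2\ln r}{\gamma r}+\frac{\gamma r}2\le\gamma r,$$
where the last step uses (8) again. ∎

### Part (a)

Take $\gamma=1/16$ and $\lambda^2=r^22^h/(4T)$. We have $\lambda\le1$ because $n\ge S^2d^2$. In each round of leaf $\nu$, offer $\{x,-x\}$, where $x$ is a uniformly chosen column of $Q_\nu$.

By the Gaussian channel bound, a round increases the information that the state holds about $u_\nu$, given $\mathcal G_\nu$, by at most
$$\tfrac12\,\mathbf E\langle x,\theta_*\rangle^2=\frac{\lambda^22^{-h}}{4r}=\frac r{16T}.$$
This information is therefore at most $I_\nu+r/16$ throughout the $T$ rounds.

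Fix a round and drop the subscript $\nu$ from $\rho$ and $u$. Let $s\in\{\pm1\}^{2r}$ list the sign that the learner would choose for each column, given its state and its coins for the round. The expected regret of the round is
$$\frac\lambda{2r}\,\mathbf E\big[\rho\,(\|u\|_1-\langle s,u\rangle)\big].$$

Writing $u$ as a normalized Gaussian vector shows that $\mathbf E\|u\|_1\ge\sqrt{4r/\pi}$. By Hölder's inequality and (10), $\mathbf E\rho\ge(\mathbf E\rho^2)^{3/2}/(\mathbf E\rho^4)^{1/2}\ge0.97\cdot2^{-h/2}$. Since $\rho$ and $u$ are independent,
$$\mathbf E[\rho\|u\|_1]\ge2^{-h/2}\sqrt r .$$

For each fixed sign vector, $\langle s,u\rangle$ is 1-sub-Gaussian. The Donsker–Varadhan inequality given $\mathcal G_\nu$, followed by Cauchy–Schwarz, yields
$$\mathbf E[\rho\langle s,u\rangle]\le2^{-h/2}\sqrt{2(I_\nu+r/16)}.$$
By Lemma 9 and concavity, the right side averages over the leaves to at most $2^{-h/2}\sqrt r/2$. Using $2^hT\ge n/2$ and $2^h\ge S/2$, we conclude that
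$$\mathbf E[R_n]\ge2^hT\cdot\frac{\lambda2^{-h/2}}{4\sqrt r}=\frac{2^h\sqrt{rT}}8\ge\frac{\sqrt{Srn}}{16}.$$
This proves part (a).

The same calculation with $h=0$ and $\lambda=1$ proves the remark on $\Omega(d)$ bits. If $M\le r/8$, the state never holds more than $r/8$ nats about $u$, and every round costs at least $1/(4\sqrt r)$.

### Part (b)

Take $\lambda^2=r^22^h/(200T)$. In leaf $\nu$, offer the ball $\{Q_\nu^1a:\|a\|_2\le1\}$. Let $v$ be the first $r$ coordinates of $u_\nu$, and let $\beta=\lambda\rho_\nu$. Playing $a$ costs $\beta(\|v\|_2-\langle a,v\rangle)$.

Call the leaf *regular* if $2^h\rho_\nu^2\in[1/2,3/2]$. By (10) and Chebyshev's inequality this has probability at least $3/4$. It implies $r^2/400\le\beta^2T\le r^2/100$.

Condition on $\mathcal G_\nu$ for a regular leaf. We compare the true law with a *reference law*. Under it, $Z_\nu$ has the same marginal, $v\sim N(0,I/(2r))$ is independent of $Z_\nu$, and the stretch is played as before. The density of the true law of $v$ relative to this Gaussian is
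$$\frac{\Gamma(r)}{\Gamma(r/2)\,r^{r/2}}\,(1-\|v\|_2^2)_+^{r/2-1}e^{r\|v\|_2^2}.$$
It is maximized at $\|v\|_2^2=1/2+1/r$, where Stirling's formula bounds it by an absolute constant. The relative entropy of the true law of the whole stretch with respect to the reference law is thus at most $I(Z_\nu;u_\nu\mid\mathcal G_\nu=\cdot\,)+O(1)$.

Fix a round, in which $a$ is played. Under the reference law, the posterior of $v$ given $Z_\nu$, the earlier rounds of the stretch and $a$ is $N(\bar v,V)$, with $V^{-1}=2rI+\beta^2\sum_ia_ia_i^\top$. Here $a_i$ are the earlier actions. Hence
$$V\preceq\frac{I}{2r},\qquad\operatorname{tr}V\ge\frac{r^2}{\operatorname{tr}V^{-1}}>0.497 .$$
By Gaussian concentration there is an absolute $c_0>0$ such that, for large $r$, all of the following hold outside an event of probability $e^{-c_0r}$:
$$0.49\le\|v\|_2^2\le0.51,\qquad\|v-\bar v\|_2^2\ge0.49,$$
$$|\langle\bar v,v-\bar v\rangle|\le0.01\|\bar v\|_2,\qquad\langle a,v-\bar v\rangle\le0.01 .$$
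Expanding $\|v\|_2^2$ gives $\|\bar v\|_2^2-0.02\|\bar v\|_2\le0.02$, so $\|\bar v\|_2\le0.16$. It follows that $\|v\|_2-\langle a,v\rangle\ge1/2$.

For any laws $P,Q$ and event $F$ we have $P(F)\le(\mathrm{KL}(P\|Q)+\ln2)/\ln(1/Q(F))$. So the true probability that the leaf is regular while $\|v\|_2-\langle a,v\rangle<1/2$ is at most $(I_\nu+O(1))/(c_0r)$. Apply Lemma 9 with $\gamma=\min\{c_0,1\}/8$. For large $r$, this probability averages over the leaves to at most $1/4$.

On average, then, at least half of the $2^hT$ rounds cost at least $\beta/2\ge r/(40\sqrt T)$. Therefore
$$\mathbf E[R_n]\ge\frac{r\,2^h\sqrt T}{80}\ge\frac{r\sqrt{Sn}}{160},$$
which proves part (b). ∎
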